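# When picking the best latent cause amounts to integrating over them

Claude

*Autonomous unpublished manuscript*

Human preferences for simple explanations have been read as evidence that people integrate over latent causes instead of picking the best one. Here we ask what choices can reveal about this distinction. We consider observers that rank latent causes with arbitrary, possibly correlated noise and report the model containing the winner. We assume that models can be split and joined, that every model sometimes wins, and that small enough pieces rarely beat a fixed rival. We prove that such an observer has no preference cycles if and only if its choice probabilities follow one of two integral formulas. One sums over causes and pairs of causes, and the other sums over causes with an adaptive threshold. Among independent races, only Luce's rule survives. Among mixtures of Luce rules, only those with at most two equally likely components survive. If choices between plane curves are also logistic, and the noise is blind to shape, then the large-sample sensitivities to model boundary, volume, and robustness can only be 1, 0, and 1. A simple maximizer attains these values, so of these three penalties only volume is evidence against noisy maximization.

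## Introduction

A Bayesian observer evaluates a model by averaging the likelihood over its possible configurations, or latent causes. This average penalizes flexibility. In the Fisher Information Approximation (FIA), the penalty separates into geometric terms (Balasubramanian, 1997). Piasini et al. (2023) added a boundary term and measured human sensitivity to dimensionality, boundary, volume, and robustness. They argued that these sensitivities reveal integration over latent causes, because an observer that picks the best cause did not reproduce them under sensory or choice noise. They also left open why the sensitivities differ so much from one another.

That argument examines two kinds of noise. The general alternative is a random-utility observer (Block & Marschak, 1960), for which the perceived fits of the causes may have any joint distribution. Some of these observers are known to resemble integrators. A maximum can approximate an ideal detector (Pelli, 1985), and maximization under Gumbel noise gives exactly the ratio rule of Luce (1959), also on a continuum (Dagsvik, 1994; Yellott, 1977). Others have cyclic majority preferences (Steinhaus & Trybuła, 1959), which no trade-off between fit and complexity can describe.

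The goal of this study was to determine which maximizers can be described by such a trade-off. The closest earlier result is that of Gul et al. (2014). On a rich set of options, they characterized Luce's rule by requiring that the ordering of two sets by their success against a third not depend on the third. That condition compares the sizes of choice probabilities, as does the moderate transitivity studied by He and Natenzon (2024). We use only which of two models is chosen more often. Under two regularity assumptions, this weaker information still fixes the form of every choice probability, and it admits two families beyond Luce's rule. The proof derives a version of the mixture symmetry that Chew et al. (1991) postulated for preferences over lotteries.

## Results

### Noisy maximization formalized as model selection

Fix the data, a set $\Omega$ of latent causes, and a Boolean algebra of subsets of $\Omega$ with more than two elements. Its nonempty members are the *models*, and a *partition* is a finite partition of $\Omega$ into models. In the main example, $\Omega$ is a finite union of arcs and the models are finite unions of subarcs, with finite sets of points ignored.

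For disjoint models, let $P(A,B)=1-P(B,A)$ be the probability of choosing $A$ over $B$. We call $P$ a **noisy maximizer** if every partition admits a random ranking of its cells with the following property. Whenever $A$ and $B$ are disjoint unions of cells, $P(A,B)$ is the probability that the best cell of $A\cup B$ lies in $A$. This covers any random field of perceived fits whose suprema over disjoint models almost surely do not tie.

We call the maximizer **regular** if:

- **(R1)** $P(A,B)>0$ for all disjoint models.
- **(R2)** For every model $B\ne\Omega$ and every $\varepsilon>0$, the complement of $B$ splits into finitely many models $E$ with $P(E,B)<\varepsilon$.

A **cycle** is a triple of disjoint models with $P(A,B)$, $P(B,C)$, and $P(C,A)$ all greater than $1/2$. We call the observer **transitive** if it has no cycle. A **score** is a real function $u$ on models such that $P(A,B)-1/2$ has the sign of $u(A)-u(B)$. Any account of choice as fit minus complexity supplies a score.

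### Transitive maximizers integrate over latent causes

The simplest integrator follows Luce's **sum rule**,
$$P(A,B)=\frac{m(A)}{m(A\cup B)},$$
where $m$ is positive and additive. Throughout, "additive" means finitely additive. Two larger families contain this rule.

A **pair rule** is specified by an additive $\lambda\ge0$ and a symmetric biadditive $Q$ such that $W(A)=\lambda(A)+Q(A,A)$ is positive for every model. Thus $W$ sums over causes and pairs of causes. The rule is
$$P(A,B)=\frac{\lambda(A)+Q(A,A\cup B)}{W(A\cup B)}=\frac12+\frac{W(A)-W(B)}{2W(A\cup B)}.\tag{1}$$

A **threshold rule** is specified by positive additive set functions $\mu_t$, $0<t\le1$, with $\mu_1(\Omega)=1$. For each model, $\mu_t(A)$ is continuous, strictly decreasing in $t$, and unbounded as $t\to0$. The rule is
$$P(A,B)=\mu_t(A),\qquad\text{where } t \text{ solves }\ \mu_t(A\cup B)=1.\tag{2}$$
Rules of this form also arise from additive perturbed utility (Fudenberg et al., 2015).

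**Theorem 1.** *For a regular noisy maximizer, the following are equivalent:*

1. *It is transitive.*
2. *It has a score.*
3. *It follows a pair rule or a threshold rule.*

The proof is in Methods section A.1. It makes no assumption of independence, symmetry, or smoothness about the noise, and no assumption about the psychometric function. Although the noise may couple any number of causes, transitivity restricts its effect on choice to (1) or (2).

Both families occur. For example, every centered symmetric kernel bounded by $1/4$ is the pair term of some maximizer (Supplementary Information section B.1).

### Common forms of noise are transitive only in exceptional cases

Let $\Omega$ be a finite union of arcs. A **list observer** draws a random sequence of distinct causes $X_1,X_2,\ldots$, ordered by perceived fit, and reports the model that the sequence enters first. We require that each $X_n$ have an atomless law, that $X_1$ fall in each model with positive probability, and that the list enter each model almost surely. List observers are regular noisy maximizers.

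Two kinds are especially common:

- In an **independent race**, candidates arrive at the times of a unit-rate Poisson process. A candidate arriving at time $t$ has an independent position with an atomless law $\nu_t$. Dependence on $t$ allows different causes to have differently shaped noise distributions.
- In a **Luce mixture**, shared noise first selects a random atomless probability measure $\nu$, and the $X_n$ are then independent draws from $\nu$. This gives $P(A,B)=\mathbb E[\nu(A)/\nu(A\cup B)]$, the mixed logit model (McFadden & Train, 2000).

**Theorem 2.**

1. *A list observer that is an independent race is transitive if and only if $\nu_t$ is the same for almost all $t$.*
2. *A list observer that is a Luce mixture is transitive if and only if $\nu$ is deterministic or takes two values with probability $1/2$ each.*
3. *Let $\Omega$ be a circle in the plane. Suppose the observer adds nondegenerate Gaussian noise to the data centroid and then reports the nearest model. Then it has cycles in which all three probabilities are arbitrarily close to $2/3$.*

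Part 1 obtains Luce's rule from independence and majority preferences alone. Part 3 concerns the sensory-noise observer of Piasini et al. (2023) and does not use regularity. Its cycles are as strong as possible, because $P(A,B)+P(B,C)+P(C,A)\le2$ for every maximizer. That observer therefore has no score on composite models at all.

### Logistic, shape-blind maximizers have fixed geometric sensitivities

We now specialize to the Gaussian task of Piasini et al. (2023), with $N$ observations, unit variance, and the centroid at the origin. Models are finite unions of compact real-analytic arcs in the plane.

Parameterize an arc $\vartheta(t)$ by length. Let $l$ and $h$ be the first and second derivatives of $|\vartheta(t)|^2/2$ at its nearest point $\hat\vartheta$ to the origin. Call the arc *simple* if this point is unique and nonzero, $h>0$, and either $\hat\vartheta$ is interior or it is an endpoint with $l\neq0$. Up to a common constant, the FIA terms are
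$$\mathsf L=\tfrac N2|\hat\vartheta|^2,\qquad \mathsf D=\tfrac12\log\tfrac N{2\pi},\qquad \mathsf V=\log(\text{length}),\qquad \mathsf R=\tfrac12\log h.$$
The boundary term is $\mathsf B=0$ for an interior fit and $\mathsf B=\mathsf D+\log(2\pi|l|/\sqrt h)$ for an endpoint fit.

**Theorem 3.** *For each $N$, let $P_N$ be a regular noisy maximizer on the submodels of every finite union of arcs. Assume the following.*

1. *Choices are logistic: $\log[P_N(A,B)/P_N(B,A)]=u_N(A)-u_N(B)$ for all disjoint models.*
2. *The noise is blind to shape: if $A$ has at least as much length as $B$ in every range of distances from the data, then $P_N(A,B)\ge1/2$.*
3. *There are constants $\beta_L>0,\beta_B,\beta_V,\beta_R$ such that, for every simple arc, as $N\to\infty$,*
$$-u_N=\beta_L\mathsf L+\beta_B\mathsf B+\beta_V\mathsf V+\beta_R\mathsf R+c_N+o(1).$$
*Here $c_N$ may depend on whether the fit is interior or at an endpoint.*

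*Then $\beta_B=\beta_R=1$ and $\beta_V=0$. For every $\beta_L>0$, such an observer exists.*

A Bayesian observer with logistic choice noise instead scales all four terms by one factor. The table compares both predictions with the raw population estimates in Table B.3 of Piasini et al. (2023).

| | Likelihood | Boundary | Volume | Robustness |
|---|---|---|---|---|
| Bayesian with choice noise | $\beta$ | $\beta$ | $\beta$ | $\beta$ |
| Maximizer of Theorem 3 | $\beta$ | 1 | 0 | 1 |
| Humans, generative task | 0.461±0.012 | 0.518±0.045 | 0.108±0.057 | 1.018±0.056 |
| Humans, maximum-likelihood task | 0.561±0.018 | 0.499±0.058 | 0.105±0.044 | 1.276±0.085 |

The volume and robustness estimates are closer to the maximizer, and the boundary estimates are closer to the Bayesian observer. This comparison is only suggestive. The experiments used $N=10$ and a finite-sample boundary term, and we have not refitted the data.

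## Discussion

The first contribution of this work is a classification. A regular noisy maximizer can have a score only by behaving as an integrator of type (1) or (2). Within this class, finding that choices follow an integral over latent causes does not rule out maximization.

The second contribution concerns which observations do rule it out. Enlarging a model can never hurt it under maximization, so $P(M',C)\ge P(M,C)$ whenever $M\subset M'$. A Bayesian observer with uniform priors violates this inequality. Tripling the length of a model by adding causes of negligible likelihood divides its odds by about three. Choices can therefore distinguish an average from a sum. The volume penalty measures this difference, and it is the penalty for which the human evidence is weakest.

The results have limits. They use composite models, and the cycles they guarantee may require finely interleaved pieces or have small margins. Regularity excludes point models. We also do not determine exactly which pair and threshold rules some maximizer can realize. Tests with nested and interleaved models are a natural next step.

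## Appendix A: Methods

### A.1 Derivation of the two integration rules

We first prove the easy implications of Theorem 1. A score excludes cycles, and a pair rule has the score $W$. A threshold rule has the score $u(A)=\max\{t:\mu_t(A)\ge1/2\}$. Indeed, at the $t$ in (2), $\mu_t(A)>1/2$ gives $u(A)\ge t>u(B)$, and $\mu_t(A)=1/2$ gives $u(A)=u(B)=t$. From now on, $P$ is a transitive regular maximizer.

**Sketch of the derivation.** Random interleaving extends $P$ analytically to fractional models, in the spirit of the ideal sets of Aumann and Shapley (1974). Transitivity then makes the indifference surfaces either hyperplanes or level sets of one quadratic polynomial. Finally, (R2) carries this conclusion back to ordinary models.

#### A.1.1 The list of best causes

Every model can be split. For $A\ne\Omega$, apply (R2) with $B=\Omega\setminus A$ and $\varepsilon=P(A,B)$. Hence there are partitions with arbitrarily many cells.

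Fix a random ranking for each partition $\Pi$. For every $n$,
$$\max_{E\in\Pi}\Pr(E\text{ is among the } n\text{ best cells})\to0\quad\text{under refinement}.\tag{A1}$$
To see this, take a partition $B_0,\ldots,B_n$, apply (R2) to each $B_j$, and let $\Pi$ refine all these partitions. A cell among the $n$ best beats at least one of the $n$ sets $B_j$ that do not contain it. This has probability at most $n\varepsilon$.

We take limits in $\Pi$ along a fixed ultrafilter that contains, for each partition, the set of its refinements. Let $\mathcal C=\{C_1,\ldots,C_k\}$ be a partition with $k\ge2$. Label each cell of a finer $\Pi$ by the index of the $C_i$ containing it.

The limiting laws of the labels of the best, second-best, and subsequent cells are consistent. They define a random sequence $c_1,c_2,\ldots$ in $\{1,\ldots,k\}$, which we call *the list*. Coarsening $\mathcal C$ simply merges labels. By (R1), $\Pr(c_1=i)>0$ for each $i$.

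For disjoint unions of cells $A$ and $B$,
$$\Pr(\text{the list enters }A\cup B\text{, and first does so in }A)\le P(A,B).\tag{A2}$$
This holds because the same inequality holds for the first $n$ cells of each fine $\Pi$.

#### A.1.2 Fractional models

For $s\in[0,1]^k$ with $s_i>0$, define
$$r_i(s)=\mathbb E\sum_{n\ge1}\mathbb 1\{c_n=i\}\prod_{j<n}(1-s_{c_j}).$$
If each entry is kept independently with probability $s_{c_n}$, then $s_ir_i(s)$ is the probability that there is a first kept entry and it has label $i$.

The term at the $p$th visit to $i$ is at most $(1-s_i)^{p-1}$. By dominated convergence, $r_i$ is therefore continuous wherever $s_i>0$. On $(0,1]^k$ we have
$$r_i(s)>0,\qquad s\cdot r(s)=1.$$
The series converges locally uniformly for complex $s$ with $\max_i|1-s_i|<1$, so $r$ is analytic on $(0,2)^k$.

We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_S$ for the indicator of the cells in $S$.

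**Lemma 1.** *Let $x,y,z\in(0,1)^k$ satisfy $x+y+z\le\mathbf 1$. There are disjoint models $A,B,C$ for which $P(A,B)$, $P(B,C)$, $P(C,A)$ are arbitrarily close to $x\cdot r(x+y)$, $y\cdot r(y+z)$, $z\cdot r(z+x)$, respectively.*

*Proof.* Independently assign each cell of a fine $\Pi$ with label $i$ to $A$, $B$, $C$, or none, with probabilities $x_i$, $y_i$, $z_i$, and the remainder.

Given the assignment, let $F_n$ be the probability that one of the $n$ best cells lies in $A\cup B$ and the first such cell lies in $A$. Define $F_n'$ with $A$ and $B$ exchanged. When both models are nonempty,
$$F_n\le P(A,B)\le1-F_n'.$$

The mean of $F_n$ tends to the $n$th partial sum of the series $x\cdot r(x+y)$. Its variance is at most the probability that two independent rankings share one of their $n$ best cells, which tends to zero by (A1). The same argument applies to $F_n'$ and $y\cdot r(x+y)$. Both limits are positive, so both models are nonempty with probability tending to one.

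The two full series sum to one. Choosing $n$ large and then $\Pi$ suitably fine therefore makes $P(A,B)$ close to its target with high probability. The same holds for the other two pairs, so one assignment works for all three. ∎

#### A.1.3 A local score

Put $\Phi(x,y)=r(x+y)\cdot(x-y)$, which is antisymmetric. We work in a small neighborhood of $\frac14\mathbf 1$, where $\Phi$ is strictly increasing in each coordinate of $x$. By Lemma 1, the values $\Phi(x,y),\Phi(y,z),\Phi(z,x)$ cannot all be positive.

The relation $\Phi=0$ is then transitive. Suppose instead that $\Phi(x,y)=\Phi(y,z)=0$ and $\Phi(z,x)\ne0$. Exchanging $x$ and $z$ if needed, assume $\Phi(z,x)>0$. Increasing $x$ slightly, and then $y$ by a much smaller amount, makes all three values positive. This is impossible.

The implicit function theorem defines an analytic function $u$ by $\Phi(x,u(x)\mathbf 1)=0$. Its partial derivatives are positive. By transitivity, $\Phi(x,y)=0$ implies $u(x)=u(y)$.

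The hypersurface $\Phi(\cdot,x)=0$ has normal $r(2x)$ at $x$, so $\nabla u(x)$ is parallel to $r(2x)$. Since $\Phi(x+v,x-v)=2r(2x)\cdot v$, we obtain
$$\nabla u(x)\cdot v=0\quad\Longrightarrow\quad u(x+v)=u(x-v).\tag{A3}$$

#### A.1.4 The shape of the indifference surfaces

The next lemma is a local analytic counterpart of the result of Chew et al. (1991). Its excluded case, in which the level sets are flat, corresponds to the preferences of Dekel (1986). We give a direct proof.

**Lemma 2.** *Let $u$ be analytic on a ball, have positive partial derivatives, and satisfy (A3). Suppose $\nabla u(x_0)\cdot v_0=0$ and $v_0\cdot\nabla^2u(x_0)v_0\ne0$. Then near $x_0$,*
$$\nabla u(x)=\phi(x)(\lambda+Qx),$$
*where $\phi\neq0$ is a scalar function, $\lambda$ is a vector, and $Q$ is a symmetric matrix.*

*Proof.* The function $u(x+v)-u(x-v)$ vanishes on the smooth hypersurface $\nabla u(x)\cdot v=0$ in $(x,v)$-space. There, its differential is a multiple $\kappa$ of the differential of $\nabla u(x)\cdot v$:
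$$\nabla u(x+v)+\nabla u(x-v)=\kappa\nabla u(x),$$
$$\nabla u(x+v)-\nabla u(x-v)=\kappa\nabla^2u(x)v.$$
Adding these equations and replacing $v$ by $tv$ gives
$$\nabla u(x+tv)\ \parallel\ \nabla u(x)+t\nabla^2u(x)v\qquad\text{whenever }\nabla u(x)\cdot v=0.\tag{A4}$$

Let $G=\nabla u/\partial_1u$, and let $G'$ be its derivative at $x_0$. For every $v$ near $v_0$, the line $x_0+\mathbb Rv$ has a point near $x_0$ at which $\nabla u\cdot v=0$. By (A4), the restriction of $G$ to that line is an affine vector function divided by an affine scalar function. Thus, for small $t$ and some number $c(v)$,
$$G(x_0+tv)=G(x_0)+\frac{t\,G'v}{1+c(v)t}.$$

We have $v_0\cdot G'v_0\ne0$, so some component of $G$ has a linear Taylor term $p_1$ with $p_1(v_0)\neq0$. Its quadratic and cubic terms satisfy $p_2=-cp_1$ and $p_3=c^2p_1$ near $v_0$. Hence $p_2^2=p_1p_3$ as polynomials. It follows that $p_1$ divides $p_2$, so $c$ is linear.

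Comparing Taylor series now shows that $(1+c(w))G(x_0+w)$ is affine in $w$. Therefore $\nabla u=\phi\,(\lambda+Qx)$ for some matrix $Q$ and some analytic $\phi\neq0$.

It remains to prove that $Q$ is symmetric. Put $a=\lambda+Qx_0$. At $x_0$,
$$\nabla^2u=\phi Q+a\,\nabla\phi^{\mathsf T}.$$
For $v\perp a$ near $v_0$ we have $v\cdot Qv\ne0$, so $a$ and $Qv$ are linearly independent. Equation (A4) reads
$$a+tQv\ \parallel\ (\phi+t\nabla\phi\cdot v)\,a+t\phi Qv,$$
which forces $\nabla\phi\cdot v=0$. These vectors $v$ span $a^\perp$, so $\nabla\phi$ is a multiple of $a$. Hence $\phi Q=\nabla^2u-a\nabla\phi^{\mathsf T}$ is symmetric. ∎

#### A.1.5 Flat and curved partitions

Call $\mathcal C$ *flat* if $v\cdot Dr(s)v=0$ whenever $s\in(0,1)^k$ and $r(s)\cdot v=0$. Otherwise call it *curved*. By analyticity, flatness can be tested on any open set of $s$.

If $r$ has constant direction, then $\mathcal C$ is flat. A refinement of a curved partition is curved, as one sees by using vectors that are constant on the coarser cells.

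**Flat partitions.** Here the level sets of $u$ have zero second fundamental form, so they are locally hyperplanes. The normal $r(2x)$ has constant direction on each of them. Together with $s\cdot r(s)=1$, this gives
$$r(s)=r(t\mathbf 1)\qquad\text{whenever } s\cdot r(t\mathbf 1)=1,\tag{A5}$$
initially for $(t,s)$ near $(\frac12,\frac12\mathbf 1)$.

The constraint defines an analytic manifold in $(0,1)\times(0,1)^k$. It is connected, because its fiber over $t$ is convex and contains $t\mathbf 1$. So (A5) holds on all of it.

**Curved partitions.** Lemma 2, a rescaling of $Q$, and analytic continuation give
$$W(s)\,r(s)=\lambda+Qs,\qquad W(s)=\lambda\cdot s+s\cdot Qs,\tag{A6}$$
on $(0,2)^k$. Here $Q$ is symmetric and $W\not\equiv0$.

In fact $W$ has no zero in this domain. If $W(s_0)=0$, then $\lambda+Qs_0=0$, and differentiating (A6) shows that the range of $Q$ lies in $\mathbb R\,r(s_0)$. Then $r$ has constant direction, contrary to curvature.

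We normalize so that $W(\mathbf 1)=1$, which makes $W>0$. Letting $s\to0$ in $\lambda+Qs>0$ gives $\lambda\ge0$.

The normalized pair $(\lambda,Q)$ is unique. Since $r$ does not have constant direction, $\lambda+Qs$ has two nonproportional components $\ell_1,\ell_2$, with $\ell_1$ nonconstant. The corresponding components of a second solution satisfy $\ell_1'\ell_2=\ell_2'\ell_1$. Thus $\ell_1$ divides $\ell_1'$, so the two solutions are proportional and hence equal.

#### A.1.6 The list enters every model

We first show that every partition has at most two cells whose union the list enters almost surely. It suffices to find $s\in[0,1]^k$ with at most two nonzero coordinates and $\sum_{i:s_i>0}s_ir_i(s)=1$.

- In the curved case, $W$ is a nonzero polynomial of degree at most two. So $W(s)\ne0$ at some $s$ with at most two nonzero coordinates. Equation (A6) and continuity give the claim.
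- In the flat case, $\sum_ir_i(t\mathbf 1)=1/t$, while each $r_i(\mathbf 1)<1$. Hence $r_i(t\mathbf 1)=1$ for some $i$ and some $t\in(0,1)$. Applying (A5) along the segment from $t\mathbf 1$ to the basis vector $e_i$ gives $r_i(e_i)=1$.

Now suppose that the list misses a model $S$ with probability $\eta>0$. By (R2), we can partition $\Omega$ into $S$ and pieces $E$ with $P(E,S)<\eta/2$. By (A2), the list enters a given $E$ and misses $S$ with probability less than $\eta/2$. But it almost surely enters one of two fixed cells of this partition. This gives $\eta<\eta$, a contradiction.

The list therefore enters every model almost surely. The left sides of (A2) for $(A,B)$ and $(B,A)$ then sum to one, so both inequalities are equalities:
$$P(A,B)=\sum_{i:\,C_i\subset A}r_i(\mathbf 1_S),\qquad S=A\cup B.\tag{A7}$$

#### A.1.7 Returning to ordinary models

**Every partition is flat.** Define
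$$\mu_t(A)=\sum_{n\ge1}(1-t)^{n-1}\Pr(\text{the } n\text{th entry lies in }A),$$
so that $r_i(t\mathbf 1)=\mu_t(C_i)$.

Each model splits into arbitrarily many models, all of which the list enters. Hence $\mu_t(A)\to\infty$ as $t\to0$. It is also continuous and strictly decreasing in $t$.

For $S\ne\Omega$, choose $t\in(0,1)$ with $\mu_t(S)=1$. Apply (A5) along the segment from $t\mathbf 1$ to $\mathbf 1_S$. By continuity and (A7), $P(A,B)=\mu_t(A)$. For $S=\Omega$, take $t=1$. This is rule (2).

**Some partition is curved.** Every refinement of it has a normalized pair $(\lambda,Q)$. Summing the entries over coarser cells gives a normalized solution for the coarser partition. By uniqueness, these pairs therefore define an additive $\lambda\geq0$ and a symmetric biadditive $Q$ on all models. We have $W(S)=W(\mathbf 1_S)\ge0$ and $W(\Omega)=1$.

To show that $W(S)>0$ for $S\neq\Omega$, put $T=\Omega\setminus S$ and $s=\mathbf 1_S+\delta\mathbf 1_T$ with $0<\delta<1$. Summing (A6) over the cells of $S$ gives
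$$W(s)\sum_{C_i\subset S}r_i(s)=W(S)+\delta Q(S,T).\tag{A8}$$
The sum on the left tends to one as $\delta\to0$. If $W(S)=0$, dividing by $\delta$ and taking the limit yields
$$0\le\lambda(T)+2Q(S,T)=Q(S,T).$$
Since $\lambda(T)\ge0$, this forces $Q(S,T)=0$. Then the right side of (A8) is zero and the left side is positive, a contradiction.

Equations (A6) and (A7) now give rule (1), which proves Theorem 1. ∎

### A.2 Analysis of specific forms of noise

We first check that list observers are regular. Condition (R1) is immediate. Condition (R2) follows from
$$P(E,B)\le\Pr(X_1,\ldots,X_n\notin B)+\sum_{j\le n}\Pr(X_j\in E),$$
by taking $n$ large and then $E$ short.

Fine partitions separate $X_1,\ldots,X_n$ with probability tending to one. Hence the list of section A.1.1 consists of the labels of the $X_n$. Below, we identify a measure with its vector of cell masses. A conclusion for every partition determines the measure, because a countable sequence of partitions generates the Borel sets.

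#### A.2.1 Independent races

Constant $\nu_t$ gives the sum rule. Conversely, assume transitivity and put $\Lambda_t=\int_0^t\nu_\tau\,d\tau$. Poisson thinning gives
$$r(s)=\int_0^\infty\nu_t\,e^{-\Lambda_t\cdot s}\,dt,$$
which is analytic on the whole positive orthant.

Suppose the partition is flat. Take $v\perp r(\frac12\mathbf 1)$ and put $\varphi(t)=\Lambda_t\cdot v$. Then
$$0=v\cdot Dr(\tfrac12\mathbf 1)v=-\int_0^\infty\varphi\varphi'e^{-t/2}\,dt=-\frac14\int_0^\infty\varphi^2e^{-t/2}\,dt.$$
So $\Lambda_t$ has constant direction. Since $\Lambda_t\cdot\mathbf 1=t$, the vector $\nu_t$ is constant almost everywhere.

Suppose instead that the partition is curved. Equation (A6), and the argument that $W>0$, extend to the orthant. Put $p=\lambda\cdot\mathbf 1$ and $q=\mathbf 1\cdot Q\mathbf 1$. Both are nonnegative, and
$$\int_0^\infty\nu_te^{-\sigma t}\,dt=\frac{\lambda+\sigma Q\mathbf 1}{\sigma(p+\sigma q)}.$$
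The vector $\lambda+\sigma Q\mathbf 1$ is positive for every $\sigma>0$, so $\lambda\ge0$ and $Q\mathbf 1\ge0$. If $pq=0$, one of these vectors vanishes. Then $\nu_t$ is constant, contrary to curvature.

Otherwise, inverting the Laplace transform gives $\nu_t=a+be^{-\kappa t}$, with $\kappa=p/q$, $a\cdot\mathbf 1=1$, and $b\cdot\mathbf 1=0$. Curvature requires $b\neq0$, so $a$ and $b$ are linearly independent. Choose $s_0$ with $a\cdot s_0=0$ and $b\cdot s_0=\kappa$. For large $\sigma$,
$$\mathbf 1\cdot r(s_0+\sigma\mathbf 1)=\int_0^\infty e^{-\sigma t-1+e^{-\kappa t}}\,dt=\frac1e\sum_{n\ge0}\frac1{n!\,(\sigma+n\kappa)}.$$
This function has infinitely many poles, whereas (A6) makes it rational. So the curved case is impossible, which proves part 1 of Theorem 2.

#### A.2.2 Luce mixtures

An equal mixture of $\nu_1$ and $\nu_2$ follows the pair rule with $W(A)=\nu_1(A)\nu_2(A)$, so it is transitive. Conversely, assume transitivity. We have $r(s)=\mathbb E[\nu/(\nu\cdot s)]$.

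For a flat partition, $\mathbb E(\nu\cdot v)^2=0$ for every $v\perp\mathbb E\nu$. Thus $\nu$ is deterministic on that partition.

For a curved partition, homogeneity of $r$ makes $\lambda+tQs$ parallel to $r(s)$ for all small $t>0$. Since $r$ does not have constant direction, $\lambda=0$. Integrating (A6) gives
$$\mathbb E\log(\nu\cdot s)=\tfrac12\log(s\cdot Qs).$$
Put $s=\mathbf 1+tv$ and factor $s\cdot Qs=(1+at)(1+bt)$, where $a$ and $b$ are real or complex conjugates. Comparing power series yields
$$\mathbb E(\nu\cdot v)^n=\tfrac12(a^n+b^n)\qquad(n\ge1).$$
The variance is $(a-b)^2/4\geq0$, so $a$ and $b$ are real. The bounded variable $\nu\cdot v$ therefore has law $\frac12(\delta_a+\delta_b)$.

This holds for every $v$, and any three distinct points are separated by some $v$. Hence $\nu$ has at most two values, and they are equally likely. This proves part 2.

#### A.2.3 Sensory noise

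Distances from the noisy centroid to points of the circle are ordered by angular distance from its direction, as seen from the center. This direction has a bounded density. Split the circle into three arcs, each of which contains the direction with probability $1/3$.

On the first arc, let $A$, $B$, $C$ be disjoint grids with spacings $\delta^3,\delta^2,\delta$. Thicken their points into disjoint arcs of length at most $\delta^4$. Permute the roles cyclically on the other two arcs.

Outside an event of probability $O(\delta)$, the ranking is $A,B,C$ on the first arc, $B,C,A$ on the second, and $C,A,B$ on the third. Each of $P(A,B)$, $P(B,C)$, $P(C,A)$ therefore tends to $2/3$ as $\delta\to0$. This proves part 3. ∎

### A.3 Derivation of the geometric sensitivities

#### A.3.1 Logistic choice implies the sum rule

This step is close to the theorem of Gul et al. (2014), and we derive it from Lemma 1. Fix $N$ and $\Omega$. Logistic odds multiply along triples of disjoint models. By Lemma 1, so do the fractional odds
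$$O(x,y)=\frac{x\cdot r(x+y)}{y\cdot r(x+y)}.$$
Take $y,z$ near $\frac14\mathbf 1$. Divide $O(tx,y)\,O(y,z)=O(tx,z)$ by $t$ and let $t\to0$. This gives
$$\big(x\cdot r(y)\big)\,O(y,z)=x\cdot r(z)$$
for every positive $x$. So $r$ has constant direction, and (A7) gives a sum rule with some additive $m$.

Put $w_N=e^{u_N}$. The ratio $w_N/m$ takes the same value on any two disjoint submodels of $\Omega$. Since models can be split, any two proper submodels are joined by a chain in which neighbors are disjoint. Thus $w_N$ is proportional to $m$ on proper submodels. Because $\Omega$ can always be enlarged, $w_N$ is additive on all models.

#### A.3.2 Computing the sensitivities

**Volume.** Take radial segments covering the distances $[1,2]$, $[2,3]$, and $[1,3]$ along one ray. Since $\beta_L>0$, assumption 3 gives $w_N([2,3])/w_N([1,2])\to0$. Additivity then gives $w_N([1,3])/w_N([1,2])\to1$. By assumption 3, this limit is $2^{-\beta_V}$. Hence $\beta_V=0$.

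**A comparison principle.** Let $A$ and $B$ be simple arcs at distance 1, both with interior fits or both with endpoint fits. Truncate both at distance $1+\delta$. Suppose that the length of $B$ per unit distance, divided by that of $A$, tends to 2 as the distance decreases to 1.

For positive integers with $p/q<2$ and small enough $\delta$, a union of $q$ rotated copies of $B$ has at least as much length in every range as a union of $p$ rotated copies of $A$. We can choose all the copies disjoint. By assumption 2, rotation preserves their weights, and $q\,w_N(B)\ge p\,w_N(A)$. The reverse inequality holds when $p/q>2$.

Since $\beta_V=0$, the limit of $w_N(B)/w_N(A)$ as $N\to\infty$ does not depend on $\delta$. It must therefore equal 2.

**Boundary.** Let $A$ be a radial segment starting at distance 1, and let $B$ start at distance 1 at an angle of $60^\circ$ to the outward radial direction. Both have $h=1$, and their values of $|l|$ are $1$ and $1/2$. The ratio of lengths per unit distance tends to 2. Hence $2^{\beta_B}=2$.

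**Robustness.** Let $A$ be a straight segment tangent to the unit circle at an interior point. Let $B$ be a tangent circular arc of radius $4/3$ that bends toward the data. Their values of $h$ are $1$ and $1/4$. Near the point of tangency, length per unit distance $\rho$ is asymptotic to $2/\sqrt{h(\rho^2-1)}$. The ratio again tends to 2, so $2^{\beta_R}=2$.

#### A.3.3 An observer with these sensitivities

We use the classical extreme-value construction (Dagsvik, 1994). Draw candidates $(\vartheta,g)$ from a Poisson process with intensity $d\vartheta\,e^{-g}dg$, where $d\vartheta$ is arc length. Rank them by $-\beta N|\vartheta|^2/2+g$.

In ranked order, their positions are independent, with density proportional to $e^{-\beta N|\vartheta|^2/2}$. This is a list observer following the sum rule with
$$w_N(M)=\int_Me^{-\beta N|\vartheta|^2/2}\,d\vartheta.$$
Assumptions 1 and 2 hold. By Laplace's method, $w_N$ is asymptotic to $e^{-\beta\mathsf L}\sqrt{2\pi/(\beta Nh)}$ for an interior fit and to $e^{-\beta\mathsf L}/(\beta N|l|)$ for an endpoint fit. Therefore
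$$-\log w_N=\beta\mathsf L+\mathsf D+\mathsf B+\mathsf R+\kappa+o(1),$$
where $\kappa=\frac12\log\beta$ or $\kappa=\log\beta$, respectively. This verifies assumption 3 and proves Theorem 3. ∎

## Appendix B: Supplementary information

### B.1 Maximizers that realize the two rules

Let $\Omega$ be a finite union of arcs. All probability measures below are atomless and positive on every model.

**Threshold rules.** Draw $X_1$ from $b$ and all later candidates independently from $a$. With $S=A\cup B$,
$$P(A,B)=b(A)+\big(1-b(S)\big)\frac{a(A)}{a(S)}.$$
This is rule (2) with $\mu_t=b+\frac{1-t}{t}\,a$.

**Pair rules.** Let $m$ be a probability measure. Let $K$ be a symmetric measurable kernel with $|K|\le1/4$ and $\int K(\vartheta,\cdot)\,dm=0$ for every $\vartheta$. Define $g_0=g_1=1$ and
$$g_n(\vartheta_1,\ldots,\vartheta_n)=g_{n-1}-K(\vartheta_{n-1},\vartheta_n)\,g_{n-2}.$$
By induction, $1/2\le g_n/g_{n-1}\le3/2$. Integrating out $\vartheta_n$ returns $g_{n-1}$. So the $g_n$ are the densities, relative to $m^{\otimes n}$, of a list that enters every model almost surely.

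Put $T=\Omega\setminus S$ and $\Gamma=\sum_{n\ge0}\int_{T^n}g_n\,dm^{\otimes n}$. This sum is finite because every conditional density is at least $1/2$. By the recursion, the first entry in $S$ has density
$$\Gamma\Big(1-\int_TK(\cdot,\vartheta)\,dm\Big)=\Gamma\Big(1+\int_SK(\cdot,\vartheta)\,dm\Big),\qquad\vartheta\in S.$$
This is rule (1) with $\lambda=m$ and $Q(A,B)=\iint_{A\times B}K\,dm\,dm$.
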